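# Minimax Corruption Rates for Offline Two-Player Zero-Sum Markov Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of data corruption in offline two-player zero-sum linear Markov games of dimension $d$ and horizon $H$. An adversary replaces an $\epsilon$-fraction of the data, and only the clean data is assumed to cover a Nash equilibrium, with coverage constant $c_1$. Nika et al. (2024) bound the resulting error by $H^2d\sqrt{\epsilon/c_1}$. We give a polynomial-time algorithm with corruption error $O(H^2\sqrt{d\epsilon/c_1})$. We also prove a lower bound that matches it in all four parameters when $d$ is polynomial in $H/c_1$ and $H$ exceeds a constant. If every equilibrium is covered, for example because the equilibrium is unique, the optimal corruption error drops to $\Theta(H^2\sqrt{\epsilon/c_1})$. Our lower bounds also show that a previously claimed rate linear in $\epsilon$ is unattainable.

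## 1 INTRODUCTION

An offline learner cannot check its data against the environment, so a few forged records may decide which strategy it deploys. In a game this is especially harmful, because the opponent can direct the play toward the learner's mistakes.

Nika et al. (2024) introduced this problem for zero-sum linear Markov games. In their hardest setting, any part of a tuple can be corrupted, and the *low relative uncertainty* (LRU) coverage condition holds only before corruption. For $K$ trajectories, their Theorem 4 states the suboptimality bound
$$O\Big(H(H+\gamma)\,d\sqrt{\epsilon/c_1}+H^2d/\sqrt{c_1K}\Big),$$
where $\gamma$ is the reward noise level. Their Theorem 5 states a rate linear in $\epsilon$ when the feature norms are bounded below. Their lower bound is $\Omega(Hd\epsilon)$. This leaves the following question.

*What is the optimal corruption error when only the clean data has coverage?*

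The answer depends on whether the data covers one equilibrium or all of them. Our contributions are as follows (see also Table 1).

**I. Lower bound.** When one equilibrium is covered, every learner of Markov strategies suffers $\Omega(H^2\sqrt{d\epsilon/c_1})$ if $d$ is polynomial in $H/c_1$ and $H$ exceeds a constant. For arbitrary $d$ and $H\gtrsim\sqrt{\log d}$, this holds up to a factor $d^{o(1)}$.

**II. A matching algorithm.** A sketched version of pessimistic minimax value iteration attains this rate in polynomial time. It improves the corruption term of Nika et al. by a factor $\sqrt d$.

**III. Coverage of all equilibria.** Here the optimal corruption term is $\Theta(H^2\sqrt{\epsilon/c_1})$, an improvement by a factor $d$. The estimator for this case is not computationally efficient.

**IV. No linear rate.** All features in our hard games have norm at least $1/\sqrt2$. Hence Theorem 5 of Nika et al. cannot hold as stated.

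| Equilibria covered | Bound | Suboptimality gap | Result |
|---|---|---|---|
| One | Upper | $H^2d\sqrt{\epsilon/c_1}+H^2d/\sqrt{c_1K}$ | Nika et al. (2024) |
| One | Lower | $H^2\sqrt{d\epsilon/c_1}$ | Theorem 1 |
| One | Upper | $H^2\sqrt{d\epsilon/c_1}+H^2d/\sqrt{c_1K}$ | Theorem 2 |
| All | Lower | $H^2\sqrt{\epsilon/c_1}$ | Theorem 3 |
| All | Upper | $H^2\sqrt{\epsilon/c_1}+H^2\sqrt{d\min\{A,B,d\}/(c_1K)}$ | Theorem 4 |

*Table 1: Rates under LRU coverage of the clean data, omitting constants, logarithms and $\gamma$. The players have $A$ and $B$ actions. Corollary 1 gives the range of the second row.*

## 2 PRELIMINARIES

**Notation.** We write $\|v\|_\Lambda^2=v^\top\Lambda v$ and $x=(s,a,b)$. The projection onto $[0,h]$ is $\Pi_h$. The symbol $O(\cdot)$ hides only absolute constants.

### 2.1 Markov Games and Nash Equilibria

A game has $S$ states, $A$ actions for the max player and $B$ actions for the min player, where $S$ is finite but may be arbitrarily large. At step $h\in[H]$, the transition kernel is $p_h$. Rewards have means $r_h(x)\in[0,1]$ and $\gamma^2$-subGaussian noise.

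As in Nika et al. (2024), strategies $\pi$ and $\nu$ are Markov: they map the step and the current state to a distribution over actions. Let $V_h^{\pi,\nu}(s)$ be the expected reward from step $h$ onward, and put
$$V_h^{\pi,*}=\min_\nu V_h^{\pi,\nu},\qquad V_h^{*,\nu}=\max_\pi V_h^{\pi,\nu}.$$
Let $V_h^*$ be the value of the game, and let $Q_h^*=r_h+p_hV^*_{h+1}$.

A pair $(\pi^*,\nu^*)$ is a *Nash equilibrium* (NE) if $V_h^{\pi^*,*}=V_h^*=V_h^{*,\nu^*}$ for all $h$. Equivalently, it plays a saddle point of every matrix $Q_h^*(s,\cdot,\cdot)$. Performance is measured by
$$\mathrm{SubOpt}(\pi,\nu,s)=V_1^{*,\nu}(s)-V_1^{\pi,*}(s)\in[0,H].$$

### 2.2 Linear Markov Games

There is a known map $\phi$ into $\mathbb R^d$ such that $r_h(x)=\phi(x)^\top\theta_h$ and $p_h(\cdot|x)=\phi(x)^\top\mu_h(\cdot)$. We use the usual normalization: $\|\phi\|_2\le1$, $\|\theta_h\|_2\le\sqrt d$, and $\|\sum_sf(s)\mu_h(s)\|_2\le\sqrt d\,\|f\|_\infty$ for all $f$.

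For $f:\mathcal S\to[0,H-h]$, define $w_h(f)=\theta_h+\sum_sf(s)\mu_h(s)$. Then
$$\phi^\top w_h(f)=r_h+p_hf\in[0,H-h+1],\qquad\|w_h(f)\|_2\le H\sqrt d.$$

### 2.3 Offline Data and Corruption

The clean dataset $\widetilde D$ consists of $K$ independent trajectories of a behavior policy $\rho$. Tildes mark clean quantities.

**Assumption 1 (Contamination).** After seeing $\widetilde D$, an adversary replaces $n_h$ of the tuples of step $h$ by arbitrary tuples, subject to $\sum_hn_h\le\epsilon KH$. The learner receives the result $D=\{(x_h^\tau,r_h^\tau,s_{h+1}^\tau)\}$.

We call the corruption *balanced* if $n_h\le\epsilon K$ for every $h$. Our lower bounds use balanced corruption, and our upper bounds do not require it.

## 3 PROBLEM FORMULATION

The learner knows $\phi$, $\epsilon$ and $\gamma$. It must output a pair $(\hat\pi,\hat\nu)$ with a small gap at every initial state. Write $\phi_h^\tau=\phi(x_h^\tau)$ and fix $c_1\in(0,1]$.

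**Definition 1 (LRU coverage of the clean data).** An NE $(\pi^*,\nu^*)$ is *covered* if
$$\sum_{\tau=1}^K\tilde\phi_h^\tau(\tilde\phi_h^\tau)^\top\succeq c_1K\,\mathbb E_{\pi,\nu}\big[\phi(x_h)\phi(x_h)^\top\mid s_1=s\big]\tag{1}$$
for all $h$, all $s$, and all pairs $(\pi,\nu)$ with $\pi=\pi^*$ or $\nu=\nu^*$.

Let $\mathcal C_\exists$ be the event that some NE is covered. This is the hypothesis of Theorem 4 of Nika et al. (2024). Let $\mathcal C_\forall$ be the event that every NE is covered.

For a failure probability $\delta\in(0,1)$, we set
$$\iota=\log(8dHKAB/\delta),\qquad\bar\gamma=\gamma\sqrt{2\iota},\qquad R=H+\bar\gamma.$$

## 4 RESULTS UNDER COVERAGE OF ONE EQUILIBRIUM

### 4.1 Lower Bound

**Theorem 1.** Let $d\ge7$, $c_1\le1/48$, $0<\epsilon\le c_1/(dH^2)$ and $K\ge32\log(64dH)/\epsilon$. Let $L$ be an integer with $1\le L\le H/32$, and put
$$\chi=\min\Big\{1,\ \frac{H^2}{(64L)^2\,c_1\,d^{1/L}}\Big\}.$$
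For every learner there are a $d$-dimensional linear game, a product behavior policy and a balanced adversary such that, with probability at least $1/4$, the event $\mathcal C_\exists$ holds and
$$\mathrm{SubOpt}(\hat\pi,\hat\nu,s)\ge2^{-5L-16}\,\chi\,H^2\sqrt{d\epsilon/c_1}\qquad\text{for every }s.$$
The game has $\gamma=0$, $A=4$, $B=O(d)$, $S=\mathrm{poly}(d,H,K)$ and $\|\phi\|_2\ge1/\sqrt2$.

The hard game is a tree with a trap at one leaf. The covered equilibrium spreads its visits evenly over the leaves. Coverage therefore requires little data about each leaf, and the adversary can erase all evidence of the trap.

A learner that also spread its visits would rarely meet the trap. However, at each level the max player must choose between two children, one proposed by the opponent and one drawn at random. The equilibrium always takes the random child. The state records which child is which, but under a one-time pad that is too long to learn from the data. The opponent can thus steer the learner to the trap.

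### 4.2 Sketched Pessimistic Minimax Value Iteration

We estimate weights by ridge regression with clipped rewards. Let $\bar r_h^\tau$ be the projection of $r_h^\tau$ onto $[-\bar\gamma,1+\bar\gamma]$, and define
$$\lambda=1+\frac{\epsilon K}d,\qquad\Lambda_h=\lambda I+\sum_\tau\phi_h^\tau(\phi_h^\tau)^\top,\qquad\hat w_h(f)=\Lambda_h^{-1}\sum_\tau\phi_h^\tau\big(\bar r_h^\tau+f(s_{h+1}^\tau)\big).$$

The adversary can make the learned value functions depend on all the noise in the data. We therefore need a bound that is uniform in $f$. Say that a function class has *size* $\mathcal N$ if, on every set of at most $2K$ states, it has a sup-norm $(R/K)$-cover by at most $\mathcal N$ functions with values in $[0,H]$.

**Lemma 1.** For each $h$, fix a class $\mathcal F_h$ of functions $\mathcal S\to[0,H-h]$ of size $\mathcal N$. With probability at least $1-\delta/2$, for all $h$ and all $f\in\mathcal F_h$,
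$$\|\hat w_h(f)-w_h(f)\|_{\Lambda_h}^2\le R^2\big(4n_h+\epsilon K+33d\iota+4\log\mathcal N\big).$$

The usual bonus $\|\phi\|_{\Lambda_h^{-1}}$ has order $d^2$ parameters. We replace it by a random sketch with $O(d\iota)$ parameters. Set
$$k=\lceil11\iota\rceil,\qquad\beta=R\sqrt{5\epsilon K+200d\iota^2},\qquad\eta=\beta\sqrt{c_1K/(32d)}.$$

**Algorithm 1 (Sketched PMVI).** Start from $\underline V_{H+1}=\overline V_{H+1}=0$. For $h=H,\dots,1$:

1. If $h\ge2$, draw $G_h\in\mathbb R^{k\times d}$ with independent standard Gaussian entries, and put $U_h=\sqrt{2/k}\,G_h\Lambda_h^{-1/2}$. Put $U_1=\Lambda_1^{-1/2}$.
2. Let $\Gamma_h(x)=\eta\|U_h\phi(x)\|_2^2$.
3. Let $\underline Q_h=\Pi_{H-h+1}\big(\phi^\top\hat w_h(\underline V_{h+1})-\Gamma_h\big)$ and $\overline Q_h=\Pi_{H-h+1}\big(\phi^\top\hat w_h(\overline V_{h+1})+\Gamma_h\big)$.
4. At each state, let $(\hat\pi_h,\nu_h')$ be a saddle point of $\underline Q_h$, with value $\underline V_h$. Let $(\pi_h',\hat\nu_h)$ be a saddle point of $\overline Q_h$, with value $\overline V_h$.

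Output $(\hat\pi,\hat\nu)$.

During training, step 4 is needed only at observed states, so the running time is polynomial in $d,H,K,A,B$ and $\iota$. Evaluating an output strategy at a new state takes one linear program.

**Theorem 2.** Under Assumption 1, with probability at least $1-\delta$, if $\mathcal C_\exists$ holds then Algorithm 1 satisfies, for every $s$,
$$\mathrm{SubOpt}(\hat\pi,\hat\nu,s)=O\Big(HR\sqrt{\frac{d\epsilon}{c_1}}+\frac{HR\,d\,\iota}{\sqrt{c_1K}}\Big).$$
Under balanced corruption, the same bound holds with the bonus $\Gamma_h=\beta\|U_h\phi\|_2$, which does not use $c_1$.

**Corollary 1.** Let $d\ge7$, $H\ge32$, $c_1\le1/48$, $\bar\gamma\le H$, $0<\epsilon\le c_1/(dH^2)$ and $K\ge32d\iota^2/\epsilon$. Then the bound of Theorem 2 is $O(H^2\sqrt{d\epsilon/c_1})$. It is minimax optimal:

- (a) up to an absolute constant, if $c_1\le1/d$;
- (b) up to a constant depending only on $L$, if $d\le(H/c_1)^L$ for a positive integer $L\le H/32$;
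- (c) up to a factor $2^{O(\sqrt{\log d})}$, if $H\ge32\lceil\sqrt{\log d}\rceil$.

**Remark 1.** Nika et al. tabulate their results for $c_1$ of order $1/d$. In that normalization, case (a) shows that the optimal rate is $H^2d\sqrt\epsilon$. Their bounds were $Hd\epsilon$ from below and $H^2d^{3/2}\sqrt\epsilon$ from above.

## 5 RESULTS UNDER COVERAGE OF ALL EQUILIBRIA

In Theorem 1, the learner cannot tell which equilibrium is covered. We now show that the factor $\sqrt d$ disappears with this ambiguity, while the other factors remain.

**Theorem 3.** Let $d\ge7$, $H\ge32$, $c_1\le1/48$, $0<\epsilon\le c_1/H^2$ and $K\ge32\log(64dH)/\epsilon$. For every learner there are a $d$-dimensional linear game with $\gamma=0$ and $\|\phi\|_2\ge1/\sqrt2$, a product behavior policy and a balanced adversary such that, with probability at least $1/4$, the event $\mathcal C_\forall$ holds and
$$\mathrm{SubOpt}(\hat\pi,\hat\nu,s)\ge2^{-15}H^2\sqrt{\epsilon/c_1}\qquad\text{for every }s.$$

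**Theorem 4.** Let $d_0=\min\{A,B,d+1\}$. There is a learner, not using $c_1$, with the following guarantee under Assumption 1. With probability at least $1-\delta$, if $\mathcal C_\forall$ holds then, for every $s$,
$$\mathrm{SubOpt}(\hat\pi,\hat\nu,s)=O\Big(HR\sqrt{\frac\epsilon{c_1}}+HR\sqrt{\frac{d\,d_0\,\iota}{c_1K}}\Big).$$

This learner minimizes an upper confidence bound on the gap over a small class of strategies. The class is chosen so that it always contains an exact equilibrium.

## 6 DISCUSSION ON THE ASSUMPTIONS

**Lower bounds on the feature norms.** Theorem 5 of Nika et al. (2024) assumes $\|\phi\|_2\ge c_2$ and states a gap of $\widetilde O\big(H^2d^{3/2}(\epsilon+K^{-1/2})/(c_1c_2)\big)$.

**Corollary 2.** No learner has this guarantee, even under $\mathcal C_\forall$.

The difficulty lies in their lemma bounding $\mathrm{Tr}(S_h^{-1}M_hS_h^{-1}\Sigma_h)$, where $S_h$ is the regularized clean covariance. Its proof derives a lower bound on $S_h^{-1}$ from $\|S_h\|_2\le K+1$, and then uses it as an upper bound. Their Theorem 4 invokes the same lemma. Our proofs do not use it.

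**The number of states.** Theorem 1 uses more states than trajectories. A large state space is necessary for the factor $\sqrt d$, as the next result shows.

**Proposition 1.** Theorem 4 remains true with $\mathcal C_\exists$ in place of $\mathcal C_\forall$ and $S+d$ in place of $d\,d_0$.

**The opponent.** If $B=1$, condition (1) applies to every policy, so $\mathcal C_\exists=\mathcal C_\forall$. The factor $\sqrt d$ thus requires a second player. Theorem 1 concerns Markov strategies, and we do not claim it for strategies that remember the opponent's past actions.

## 7 RELATED WORK

**Offline Markov games.** Cui and Du (2022) and Zhong et al. (2022) identified the need to cover unilateral deviations. Algorithm 1 follows the PMVI template of Zhong et al., which builds on Jin et al. (2021). Xiong et al. (2023) sharpened the bounds for clean linear games. The estimator in Theorem 4 adapts the gap minimization of Zhang et al. (2023), which rests on the global pessimism of Xie et al. (2021); see also Zanette et al. (2021). We add the treatment of corruption and a strategy class that removes their realizability assumption on the equilibrium.

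**Corruption-robust offline learning.** The closest work is Nika et al. (2024). For linear MDPs, Zhang et al. (2022) obtain a corruption term proportional to $d\sqrt\epsilon$ under partial coverage. Letting the ridge parameter grow with $\epsilon$ is their idea, and our choice is smaller by a factor $d$. Ye et al. (2023) treat general function classes under a different corruption measure. Tran et al. (2025) obtain a $\sqrt{s\epsilon}$ dependence for $s$-sparse single-agent MDPs, with a different normalization and a computationally expensive oracle. Nika et al. (2026) obtain a $d^{3/4}\sqrt\epsilon$ dependence for games with preference feedback. We know of no earlier matching bounds under LRU coverage of the clean data.

**Techniques.** Chen et al. (2022) showed that corrupted covariates force prediction error of order $\sqrt\epsilon$ in regression, which is the effect behind Theorem 3. Lemma 1 uses offset symmetrization (Liang et al., 2015). The sketch is that of Johnson and Lindenstrauss (1984), and Ash et al. (2022) used randomized approximations of elliptical bonuses for computational purposes. We also use barycentric spanners (Awerbuch and Kleinberg, 2004) and the counting argument of Landau (1953) for tournament scores.

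## 8 CONCLUSION

In the ranges stated above, the optimal corruption error is $H^2\sqrt{d\epsilon/c_1}$ if one equilibrium is covered, and $H^2\sqrt{\epsilon/c_1}$ if all are. Three questions remain open: (i) the exact rate when $d$ is superpolynomial in $H/c_1$; (ii) whether our sampling terms are optimal; (iii) whether the rate of Theorem 4 can be attained in polynomial time.

# Appendix

## A Proofs of Section 4

### A.1 Proof of Theorem 1

We describe the construction for every depth $L\ge0$. Depth zero will give Theorem 3.

For $L\ge1$, put $m=\lfloor(d/7)^{1/L}\rfloor$ and $q=16L/H$. We may assume $m\ge2$. Otherwise $d<7\cdot2^L$, and Theorem 3 implies the claim. For $L=0$, put $m=\chi=1$. In both cases let
$$n=m^L,\qquad\alpha=\tfrac14\sqrt{n\epsilon/c_1}\le\frac1{4H}.$$

**The games.** A *node* is a word over $[m]$ of length at most $L$. The empty word is the root, and the $n$ words of length $L$ are the leaves. Let $N=\lceil4mKH+8m^2\log(32dH)\rceil$. The states are:

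- the nodes;
- two states $\top$ and $\bot$;
- the *forks* $(z,i_0,i_1,u,v)$, where $z$ is an internal node, $i_0,i_1\in[m]$, $u\in[N]$ and $v\in\{0,1\}$.

A game is indexed by a pad $\omega\in\{0,1\}^N$ and a trap $(z^*,a^*)$, where $z^*$ is a leaf and $a^*\in\{0,1\}$.

We identify coordinates with standard basis vectors and give each a reward and a next-state law. For $h\ge2$ these are as follows.

| Coordinate | Reward | Next state |
|---|---|---|
| $e_-$ | $0$ | $\bot$ |
| $e_\bot$ | $1/3$ | $\bot$ |
| $e_\top$ | $2/3$ | $\top$ |
| $e_+$ | $1$ | $\top$ |
| $e_z$, for a node $z$ | $2/3$ | $z$ |
| $t_{z,a}$, for a leaf $z$ and $a\in\{0,1\}$ | $2/3$ | $\bot$ if $(z,a)=(z^*,a^*)$, otherwise $z$ |
| $g_{zj}$, for an internal node $z$ and $j\in[m]$ | $2/3$ | a random fork |

To draw the fork from $g_{zj}$, sample $j'\in[m]$, $\sigma\in\{0,1\}$ and $u\in[N]$ independently and uniformly. Then set $i_\sigma=j$, $i_{1-\sigma}=j'$ and $v=\sigma\oplus\omega_u$.

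At step 1, every coordinate has reward $0$. It leads to the root with probability $\chi$, and to $\top$ otherwise.

We call the first four coordinates *special*. There are at most $2n-1$ nodes, so the set $\mathcal I$ of coordinates has size at most $7n\le d$. Any remaining dimensions are unused.

The action sets are $\{0,1,\mathsf{quit},\mathsf{probe}\}$ and $\{0,\dots,m\}\cup\mathcal I$. Numerical actions are called *regular*. The feature $\phi(s,a,b)$ is given by the first applicable rule:

1. It is the basis vector $b$ if $a=\mathsf{probe}$ and $b\in\mathcal I$.
2. It is $e_-$ if $a$ is not regular.
3. It is $e_+$ if $b$ is not regular.
4. It is $e_\bot$ if $s=\bot$.
5. It is $e_\top$ if $s=\top$ or $b=0$.
6. It is $(1-q)e_z+q\,g_{zb}$ at an internal node $z$.
7. It is $e_{zi_a}$ at a fork $(z,i_0,i_1,u,v)$.
8. It is $(1-\alpha)e_z+\alpha\,t_{z,a}$ at a leaf $z$.

Each feature is a convex combination of at most two basis vectors. Hence the game is linear, satisfies the normalization, and has $\|\phi\|_2\ge1/\sqrt2$. The map $\phi$ depends on neither the pad nor the trap.

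**An equilibrium.** Let $\nu^*$ always play $0$. Let $\pi^*$ play $\mathsf{quit}$ at step 1. At later steps, let it play $1\oplus v\oplus\omega_u$ at forks and $1-a^*$ elsewhere. At a fork it therefore moves to the random child $zj'$.

We claim that, for $h\ge2$,
$$V_h^*(\bot)=\tfrac13(H-h+1),\qquad V_h^*(s)=\tfrac23(H-h+1)\quad(s\ne\bot).$$
Assume this at step $h+1$. The rules then give the following facts about $Q_h^*(s,\cdot,\cdot)$.

- **(E1)** In column $0$, regular rows equal the claimed value, and the other rows are strictly smaller.
- **(E2)** In the row played by $\pi^*$, regular columns equal the claimed value, and the other columns are strictly larger.

The claim follows by backward induction. Since $Q_1^*$ is the constant $\frac23(H-1)$, the pair $(\pi^*,\nu^*)$ is an NE.

**Coverage.** Suppose that play is at the root at step 2, the max player follows $\pi^*$, and the min player uses only actions in $[m]$. Let $Y_h$ be the node occupied at step $h$, counting a fork as its node $z$. The law $y_h$ of $Y_h$ does not depend on the min player's actions, the pad or the trap. By symmetry, $y_h(z)\le1/n$ for every leaf $z$.

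Against a general $\nu$, the play of $\pi^*$ enters the tree with probability $\chi$. It can then be coupled to follow $Y$ until it moves to $\top$. Against $\nu^*$, only special coordinates occur. So for $h\ge2$, under every unilateral deviation, the second moment of coordinate $i$ of $\phi(x_h)$ is at most $W_h(i)$, where $W_h=1$ on special coordinates and
$$W_h(e_z)=y_h(z)+y_{h+1}(z),\qquad W_h(g_{zj})=\chi q^2y_h(z),\qquad W_h(t_{z,a})=\alpha^2/n.$$

At step 1, unilateral deviations produce only special coordinates, whatever the initial state. If $L\ge1$, let $W_1$ be the indicator of the special coordinates. If $L=0$, let $W_1=1$ on all seven coordinates.

Define $\rho_h(i)=\max\{\epsilon/4,\,4c_1W_h(i)\}$. For $h\ge2$ this gives $\rho_h(t_{z,a})=\epsilon/4$. We have $|\mathcal I|\epsilon\le1$, and $4c_1\chi mq^2\le1/4$ when $L\ge1$. The total mass is therefore at most $\frac14+24c_1+\frac14\le1$ for $h\ge2$, and at most $\frac14+28c_1\le1$ for $h=1$. Add the remaining mass to $e_\top$.

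The behavior policy starts at the root and always plays $a=\mathsf{probe}$ and $b\sim\rho_h$. Let $E$ be the event that, at every step $h$, every coordinate $i$ is probed between $K\rho_h(i)/2$ and $2K\rho_h(i)$ times. Chernoff bounds give
$$\Pr(E^c)\le2dHe^{-K\epsilon/32}\le1/32.$$
On $E$, the clean Gram matrix dominates $2c_1K\,\mathrm{diag}(W_h)$. A vector with at most two nonzero entries satisfies $\phi\phi^\top\preceq2\,\mathrm{diag}(\phi_i^2)$. Hence (1) holds on $E$.

**The adversary.** Let $D^0$ be obtained from $\widetilde D$ by replacing with $z^*$ each state that follows a probe of $t_{z^*,a^*}$ at a step $h\ge2$. Each such state appears in at most two consecutive tuples. On $E$, this changes at most $\epsilon K$ tuples per step. The adversary outputs $D^0$ on $E$, and does nothing otherwise.

The probes and their outcomes do not depend on the current state. Thus $D^0$ is distributed as clean data from the same game with no trap.

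Draw the pad and the trap uniformly and independently. Let $\hat\pi$ be the learner's output on $D^0$. Then $(\omega,\hat\pi)$ is independent of the trap. Let $\pi^\circ$ be $\hat\pi$ with every non-regular action replaced by $0$. Let $P_h(z,j)$ be the probability that $\pi_h^\circ$ moves to $zj$ from a fork drawn from $g_{zj}$.

**Lemma 2.** With probability at least $31/32$, for all $h\geq 2$ and all internal nodes $z$,
$$\frac1m\sum_{j\in[m]}P_h(z,j)^{-1/2}\le4.$$

*Proof.* Fix $h$ and $z$. Let $\bar P(j)$ be the analogue of $P_h(z,j)$ when the bit $v$ is drawn uniformly and independently. Let $\kappa(j,j')$ be that probability conditioned on $j'$.

We have $\kappa(j,j)=1$, so $\bar P(j)\ge1/m$. For $j\ne j'$, the fork now has the same law under $(j,j')$ and $(j',j)$. Hence $\kappa(j,j')+\kappa(j',j)=1$. Summing over the pairs within a set $J\subseteq[m]$ gives
$$\sum_{j\in J}\bar P(j)\ge\frac{|J|^2}{2m}.$$
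The $i$-th smallest value of $\bar P$ is therefore at least $i/(2m)$, and
$$\frac1m\sum_j\bar P(j)^{-1/2}\le\frac1m\sum_{i=1}^m\sqrt{2m/i}\le2\sqrt2.$$

It remains to show that $P_h(z,j)\ge\bar P(j)/2$. Let $X_u(c)\in[0,1]$ be the probability of moving to $zj$, given the index $u$, when $\omega_u=c$. Then
$$P_h(z,j)=\frac1N\sum_uX_u(\omega_u),\qquad\bar P(j)=\frac1N\sum_u\frac{X_u(0)+X_u(1)}2.$$

Generating $D^0$ reads at most $KH$ bits of the pad, at positions independent of $\omega$. Condition on these bits and on all the randomness other than the pad. This fixes the functions $X_u$, while the unread bits remain independent and uniform.

The bits that were read contribute at most $KH/N\le1/(4m)$ to $\bar P(j)-P_h(z,j)$. By Hoeffding's inequality, the other bits contribute more than $1/(4m)$ with probability at most $e^{-N/(8m^2)}\le1/(32dH)$. A union bound over at most $dH$ triples $(h,z,j)$ gives $P_h(z,j)\ge\bar P(j)-1/(2m)\ge\bar P(j)/2$. ∎

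**Steering.** Work on the event of Lemma 2. For a leaf $z$, let $\nu^z$ play the letter $z_{\ell+1}$ at internal nodes of depth $\ell$, and play $1$ elsewhere.

Under $(\pi^\circ,\nu^z)$, the waiting times at internal nodes are independent geometric variables with mean $1/q$. Let $h_1,\dots,h_L$ be the steps spent at forks, and let $T$ be the travel time from the root to a leaf, ignoring the horizon. Then $\mathbb ET=L/q+L\le H/8$, so $\Pr(T\le H/4)\ge1/2$.

The play therefore reaches $z$ by step $2+H/4$ with probability at least $\chi P(z)/2$, where
$$P(z)=\mathbb E\Big[\prod_{\ell=1}^LP_{h_\ell}(z_1\cdots z_{\ell-1},z_\ell)\ \Big|\ T\le H/4\Big].$$
For $L=0$ this holds with $T=0$ and $P(z)=1$.

Apply Jensen's inequality to $y\mapsto y^{-1/2}$, and then average over $z_L,\dots,z_1$ in that order using Lemma 2. This gives $n^{-1}\sum_zP(z)^{-1/2}\le4^L$. By Markov's inequality, at least $3/4$ of the leaves have $P(z)\ge16^{-L-1}$.

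The interval $[2+H/4,\,H/2]$ contains at least $H/8$ steps. So for each leaf $z$, some $a\in\{0,1\}$ satisfies $\sum_h\pi_h^\circ(a|z)\ge H/16$, where the sum is over this interval. If $(z,a)$ is the trap and the play reaches $z$ in time, it moves to $\bot$ at a step $h\le H/2$ with probability at least
$$1-e^{-\alpha H/16}\ge\alpha H/32.$$

Against $\nu^z$, a non-regular action at a step $h\ge2$ leads directly to $\bot$. By coupling, an early move to $\bot$ is at least as likely under $\hat\pi$ as under $\pi^\circ$. Moreover, against $\nu^z$ all rewards are at most $2/3$, and $\bot$ is absorbing with rewards at most $1/3$. An early move to $\bot$ thus loses at least $H/6$ relative to $V_1^*$.

Consequently, for at least $3/8$ of the traps $(z,a)$ and for every $s$,
$$\mathrm{SubOpt}(\hat\pi,\hat\nu,s)\ge V_1^*(s)-V_1^{\hat\pi,\nu^z}(s)\ge\frac H6\cdot\frac{\chi16^{-L-1}}2\cdot\frac{\alpha H}{32}=\frac{\chi16^{-L}}{24576}H^2\sqrt{\frac{n\epsilon}{c_1}}.\tag{2}$$

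The event $E$ and inequality (2) hold together with probability at least $\frac38\cdot\frac{31}{32}-\frac1{32}>\frac14$. The same is then true for some fixed pad and trap. For $L\ge1$, the theorem follows from $n\ge2^{-L}d/7$ and $24576\sqrt7<2^{16}$. ∎

### A.2 Proof of Lemma 1

With probability at least $1-2KHe^{-\iota}\ge1-\delta/4$, all clean reward noises $\zeta_\tau$ are at most $\bar\gamma$ in absolute value. On this event, no clean reward is clipped.

**Clean data.** Fix $h$, drop it from the notation, and condition on the clean triples $\tilde x^\tau$. The clean rewards and next states $s_\tau'$ are then independent across $\tau$. The clean residuals are
$$\tilde\xi_\tau(f)=\zeta_\tau+f(s_\tau')-\mathbb Ef(s_\tau').$$
Let $g_\tau(v)$ be the projection of $v^\top\tilde\phi^\tau$ onto $[-R,R]$. Let $\mathcal V$ be an $(R/K)$-net of the ball of radius $2RK\sqrt d$, with $\log|\mathcal V|\le d\log(1+4K^2\sqrt d)\le2d\iota$. Define
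$$Z_1=\max_{v\in\mathcal V}\sum_\tau\big(2\zeta_\tau g_\tau-\tfrac12g_\tau^2\big),\qquad Z_2=\sup_{f\in\mathcal F,\,v\in\mathcal V}\sum_\tau\big(2[f(s_\tau')-\mathbb Ef(s_\tau')]g_\tau-\tfrac12g_\tau^2\big).$$

Put $t=1/(4R^2)$. If $X$ is centered and $R^2$-subGaussian, then $\mathbb Ee^{t(2Xg-g^2/2)}\le1$ for every fixed $g$. Hence $\mathbb Ee^{tZ_1}\le|\mathcal V|$.

For $Z_2$, take independent copies $s_\tau''$ and uniform signs $\sigma_\tau$. Jensen's inequality and symmetry give
$$\mathbb Ee^{tZ_2}\le\mathbb E\sup_{f,v}\exp\Big(t\sum_\tau\big(2\sigma_\tau[f(s_\tau')-f(s_\tau'')]g_\tau-\tfrac12g_\tau^2\big)\Big).$$
Condition on the $2K$ states and replace $f$ by an element of the cover. This changes the sum by at most $4R^2$. Averaging over the signs gives $\mathbb Ee^{tZ_2}\le e\,\mathcal N|\mathcal V|$.

Apply Markov's inequality at level $e^{-\iota}$ to $e^{tZ_1}$ and $e^{tZ_2}$ at every step. The total failure probability is at most $\delta/4$. When $|\tilde\xi_\tau|\le R$, the map $g\mapsto2\tilde\xi_\tau g-g^2$ is $4R$-Lipschitz on $[-R,R]$. Passing from the net to the ball therefore costs at most $4R^2$. Thus, for all $f\in\mathcal F$ and all $v$ in the ball,
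$$\sum_\tau\big(2\tilde\xi_\tau(f)g_\tau(v)-g_\tau(v)^2\big)\le R^2(32d\iota+4\log\mathcal N).\tag{3}$$

**Corrupted data.** Let $w=w_h(f)$ and $v=\hat w_h(f)-w$. Then $\|v\|_2\le RK+H\sqrt d$, so $v$ lies in the ball. Let $y_\tau=v^\top\phi^\tau$, and let
$$\xi_\tau=\bar r^\tau+f(s^\tau_{h+1})-w^\top\phi^\tau.$$
Clipping ensures that $|\xi_\tau|\le R$ for every $\tau$. Since $\Lambda v=\sum_\tau\xi_\tau\phi^\tau-\lambda w$,
$$\|v\|_\Lambda^2=2v^\top\Lambda v-\|v\|_\Lambda^2\le\sum_\tau(2\xi_\tau y_\tau-y_\tau^2)+\lambda\|w\|_2^2.$$

Each summand equals $\xi_\tau^2-(y_\tau-\xi_\tau)^2$. For a corrupted tuple it is at most $R^2$. For an intact tuple it is at most the corresponding summand of (3), because projection moves $y_\tau$ closer to $\xi_\tau$. Each of the other $n_h$ summands of (3) is at least $-3R^2$.

The sum is therefore at most the right side of (3) plus $4n_hR^2$. Finally, $\lambda\|w\|_2^2\le R^2(d+\epsilon K)$. ∎

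### A.3 Proof of Theorem 2

We show that the gap is at most $13H\beta\sqrt{d/(c_1K)}$. This is trivial if $\beta>R\sqrt K$. We may therefore assume $\beta\le R\sqrt K$, which gives $\beta,\eta\le RK$.

**The sketch.** The matrices $G_h$ are independent of $(\widetilde D,D)$. Chernoff bounds show that a $\chi^2_k$ variable is below $k/2$ with probability at most $e^{-k/11}\le e^{-\iota}$. The same bound holds for exceeding $2k$.

Let $\mathcal U_h$ be the set of states at which some action pair has $\|U_h\phi\|_2<\|\phi\|_{\Lambda_h^{-1}}$. Then $\mathcal U_1$ is empty, and $\Pr(s\in\mathcal U_h)\le ABe^{-\iota}$ for each $s$.

The distributions $p_h(\cdot|x)$ span a space of dimension at most $d$. Choose among them a basis of maximal volume. By Cramer's rule, each distribution has coefficients in $[-1,1]$ in this basis. Hence $\sum_s\max_xp_h(s|x)\le d$.

By Markov's inequality and union bounds, each of the following fails with probability at most $\delta/8$.

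- **(S1)** $\|U_h\|_F\le b_0:=4\sqrt{dH/\delta}$ for all $h\ge2$.
- **(S2)** $\|U_h\tilde\phi_h^\tau\|_2\le2\|\tilde\phi_h^\tau\|_{\Lambda_h^{-1}}$ for all $h$ and $\tau$.
- **(S3)** $\sum_{h\ge2}\sum_{s\in\mathcal U_h}\max_xp_{h-1}(s|x)\le1/K$.

Under (S3), every strategy pair has $\sum_h\Pr(s_h\in\mathcal U_h)\le1/K$, from every initial state.

**Regression error.** Let $\mathcal F_h$ consist of the statewise game values of $\Pi_{H-h}(\phi^\top w\pm\eta\|U\phi\|_2^2)$, where $\|w\|_2\le RK$, $U\in\mathbb R^{k\times d}$ and $\|U\|_F\le b_0$. For the second bonus, use $\beta\|U\phi\|_2$ instead. Under (S1), this class contains $\underline V_{h+1}$ and $\overline V_{h+1}$.

Changing the parameters changes such a function by at most $\|w-w'\|_2+2RKb_0\|U-U'\|_F$. So the class has size
$$\mathcal N\le2(1+4K^2)^d(1+8K^2b_0^2)^{kd}\le e^{39d\iota^2}.$$
Put $\Delta_h=\hat w_h(\underline V_{h+1})-w_h(\underline V_{h+1})$. Lemma 1 gives $\sum_h\|\Delta_h\|_{\Lambda_h}^2\le H\beta^2$. Under balanced corruption, it gives $\|\Delta_h\|_{\Lambda_h}\le\beta$ for each $h$.

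**Bellman error.** Let $\kappa_h=\|\Delta_h\|_{\Lambda_h}^2/(4\eta)$ for the first bonus, and $\kappa_h=0$ for the second. At states outside $\mathcal U_h$, the Cauchy–Schwarz and AM–GM inequalities give $|\phi^\top\Delta_h|\le\Gamma_h+\kappa_h$.

Define $e_h=r_h+p_h\underline V_{h+1}-\underline Q_h$. Projection onto $[0,H-h+1]$ only moves an estimate toward $r_h+p_h\underline V_{h+1}$. Hence $|e_h|\le H$ everywhere, and
$$-\kappa_h\le e_h\le2\Gamma_h+\kappa_h\qquad\text{outside }\mathcal U_h.$$

For any pair $(\pi,\nu)$, telescoping gives
$$V_1^{\pi,\nu}(s)-\underline V_1(s)=\sum_h\mathbb E_{\pi,\nu}\big[e_h(x_h)+\underline Q_h(x_h)-\underline V_h(s_h)\big].\tag{4}$$
By the saddle-point property, $\mathbb E[\underline Q_h-\underline V_h]$ is nonnegative when $\pi=\hat\pi$, and nonpositive when $\nu=\nu'$. Apply (4) to $\hat\pi$ with its best response, and then to $(\pi^*,\nu')$. Since $V_1^*\le V_1^{\pi^*,\nu'}$,
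$$V_1^*(s)-V_1^{\hat\pi,*}(s)\le2\sum_h\mathbb E_{\pi^*,\nu'}[\Gamma_h(x_h)]+2\sum_h\kappa_h+\frac{2H}K.\tag{5}$$

**Expected bonus.** Intact tuples contribute at most $d$ in total to $\sum_\tau\|\tilde\phi_h^\tau\|_{\Lambda_h^{-1}}^2$. Each replaced tuple contributes at most $1/\lambda$. By (1) and (S2),
$$\sum_h\mathbb E_{\pi^*,\nu'}\|U_h\phi(x_h)\|_2^2\le\frac1{c_1K}\sum_{h,\tau}\|U_h\tilde\phi_h^\tau\|_2^2\le\frac4{c_1K}\sum_h\Big(d+\frac{n_h}\lambda\Big)\le\frac{8Hd}{c_1K}.$$

For the first bonus, the first two terms of (5) sum to at most
$$\frac{16\eta Hd}{c_1K}+\frac{H\beta^2}{2\eta}=2H\beta\sqrt{\frac{8d}{c_1K}}.$$
For the second bonus, Cauchy–Schwarz gives the same bound.

The symmetric argument with $\overline V$ and $(\pi',\nu^*)$ bounds $V_1^{*,\hat\nu}-V_1^*$. Adding the two bounds and using $4/K\le\beta\sqrt{d/(c_1K)}$ completes the proof. ∎

### A.4 Proof of Corollary 1

The condition on $K$ makes the first term of Theorem 2 dominant. It also implies the condition on $K$ in Theorem 1.

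In case (a), take $L=1$, which gives $\chi\ge1/4$. In case (b), we have $\chi\ge1/(128L)$. In case (c), take $L=\lceil\sqrt{\log d}\rceil$ and use $\chi\ge d^{-1/L}$. ∎

## B Proofs of Section 5

### B.1 Proof of Theorem 3

Use the construction of Appendix A.1 with $L=0$. Inequality (2) gives the claimed gap, so it remains to check that $E$ implies $\mathcal C_\forall$.

At step 1, all seven coordinates have $W_1=1$. Hence (1) holds there for every pair.

At steps $h\ge2$, facts (E1) and (E2) show that every equilibrium strategy uses only regular actions. A unilateral deviation therefore never triggers rule 1. Its features are special coordinates or $(1-\alpha)e_z+\alpha t_{z,a}$, where $z$ is the root. Their second moments are bounded by $W_h$, so (1) holds on $E$. ∎

### B.2 Proof of Theorem 4

We use two classical results.

**Fact 1 (Shapley and Snow, 1950).** Every matrix game has a square submatrix $M$ with $\Theta=\mathbf 1^\top\mathrm{adj}(M)\mathbf 1\ne0$ such that $\mathrm{adj}(M)^\top\mathbf 1/\Theta$ and $\mathrm{adj}(M)\mathbf 1/\Theta$, extended by zeros, form a saddle point.

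**Fact 2 (Warren, 1968; Goldberg and Jerrum, 1995).** A list of $P\ge\ell$ polynomials of degree at most $g\geq 1$ in $\ell$ real variables takes at most $(8egP/\ell)^\ell$ sign patterns in $\{-,0,+\}^P$.

**The strategy class.** For $u\in\mathbb R^d$, the matrix $\phi(s,\cdot,\cdot)^\top u$ has rank at most $d$. A nonzero adjugate therefore forces the submatrix in Fact 1 to have order at most $d_0$.

Fix an ordering of the at most $(AB)^{d_0}$ candidate submatrices. Let $(\pi^u(s),\nu^u(s))$ be the saddle point given by the first candidate that works. Call a strategy *basic* if it has the form $\pi^{u_h}$, or $\nu^{u_h}$, at each step $h$. Since $Q_h^*=\phi^\top w_h(V_{h+1}^*)$, there is a basic NE $(\pi^*,\nu^*)$. On $\mathcal C_\forall$ it is covered.

**The value class.** Let
$$\Omega_h=\{v:0\le\phi(x)^\top v\le H-h+1\text{ for all }x\}.$$
Let $\mathcal F_h$ consist of the functions
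$$s\mapsto\min_b\mathbb E_{a\sim\pi^u(s)}\phi(s,a,b)^\top v\qquad\text{and}\qquad s\mapsto\max_a\mathbb E_{b\sim\nu^u(s)}\phi(s,a,b)^\top v,$$
where $u\in\mathbb R^d$ and $v\in\Omega_{h+1}$.

We bound the size of the first family; the second is symmetric. Fix a state and a candidate, and let $Q=\phi(s,\cdot,\cdot)^\top u$. Let $\mathbf p$ and $\mathbf q$ be the numerators in Fact 1, extended by zeros. Whether the candidate works is determined by the signs of
$$\Theta,\qquad\mathbf p_a,\qquad\mathbf q_b,\qquad(\mathbf p^\top Q)_b-(Q\mathbf q)_a.$$
If the candidate is selected, the position of the function value among the thresholds $jH/K$, $j\in[K]$, is determined by the further signs of
$$\sum_a\mathbf p_a\,\phi(s,a,b)^\top v-\Theta\,jH/K.$$

Over $2K$ states and all candidates, these are at most $10K^2(AB)^{d_0+1}$ polynomials. They have degree at most $d_0$ in the $2d$ variables $(u,v)$. Two functions with the same sign pattern differ by at most $H/K$ on these states. Fact 2 thus gives $\log\mathcal N=O(d\,d_0\iota)$.

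In this proof, put $\beta^2=R^2(5\epsilon K+33d\iota+4\log\mathcal N)$, and work on the event of Lemma 1.

**The learner.** For a basic $\pi$ and $v\in\prod_h\Omega_h$, define
$$f_h^{\pi,v}(s)=\min_b\mathbb E_{a\sim\pi_h(s)}\phi(s,a,b)^\top v_h,\qquad f_{H+1}^{\pi,v}=0.$$
Let $\mathcal W(\pi)$ be the set of such $v$ that satisfy
$$\sum_h\big\|v_h-\hat w_h(f_{h+1}^{\pi,v})\big\|_{\Lambda_h}^2\le H\beta^2.$$
Put $\underline V^\pi(s)=\inf_{v\in\mathcal W(\pi)}f_1^{\pi,v}(s)$. Define $\overline V^\nu$ symmetrically, with $\max_a$ and a supremum. The learner outputs a basic pair that minimizes $\max_s\big(\overline V^\nu(s)-\underline V^\pi(s)\big)$ to within $1/K$. If some confidence set is empty, it outputs an arbitrary pair.

**Validity.** For $v_h=w_h(V_{h+1}^{\pi,*})$, backward induction gives $f_h^{\pi,v}=V_h^{\pi,*}$. By Lemma 1, this $v$ lies in $\mathcal W(\pi)$. Thus $\underline V^\pi\le V_1^{\pi,*}$, and likewise $\overline V^\nu\ge V_1^{*,\nu}$. The objective therefore bounds the gap of every basic pair at every state.

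**The objective at the equilibrium.** Fix $v\in\mathcal W(\pi^*)$. Write $f_h=f_h^{\pi^*,v}$ and $\Delta_h=w_h(f_{h+1})-v_h$. Lemma 1 and the triangle inequality give $\sum_h\|\Delta_h\|_{\Lambda_h}^2\le4H\beta^2$.

Both $w_h(f_{h+1})$ and $v_h$ lie in $\Omega_h$, so $|\phi^\top\Delta_h|\le H$ everywhere. Using this on the replaced tuples, we obtain
$$\sum_{h,\tau}(\Delta_h^\top\tilde\phi_h^\tau)^2\le4H\beta^2+\epsilon KH^3\le5H\beta^2.$$

Let $\nu$ play a minimizing action in the definition of each $f_h$. Telescoping as in (4), followed by Cauchy–Schwarz and (1), gives
$$V_1^*(s)-f_1(s)\le V_1^{\pi^*,\nu}(s)-f_1(s)=\sum_h\mathbb E_{\pi^*,\nu}[\phi(x_h)^\top\Delta_h]\le\frac{\sqrt5\,H\beta}{\sqrt{c_1K}}.$$
This bounds $V_1^*-\underline V^{\pi^*}$, and the same argument bounds $\overline V^{\nu^*}-V_1^*$. The output therefore has gap at most $2\sqrt5\,H\beta/\sqrt{c_1K}+1/K$. ∎

## C Proofs of Section 6

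### C.1 Proof of Corollary 2

Apply Theorem 3 with $d=7$, $H=32$, $c_1=1/48$ and $K=\lceil\epsilon^{-2}\rceil$. Take $c_2=1/\sqrt2$ and $\delta=1/8$. As $\epsilon\to0$, the stated guarantee is $\epsilon\,\mathrm{polylog}(1/\epsilon)$. However, with probability at least $1/4$, coverage holds and the gap is $\Omega(\sqrt\epsilon)$. ∎

### C.2 Proof of Proposition 1

Run the learner of Appendix B.2 over all Markov strategies, which include the covered NE. Take $\mathcal F_h$ to be the class of all functions $\mathcal S\to[0,H-h]$. It has size $(K+1)^S$, so $\log\mathcal N\le S\iota$. The rest of the proof is unchanged. ∎
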